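# Efficient Learnability of Probabilistic Circuits Under Arbitrary Sets of Wire Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic circuit can be probed by intervening on its wires and observing its single output. Boolean circuits of constant fan-in and logarithmic depth are known to be learnable in polynomial time when wires can be set to chosen values. The method behind this result fails on larger alphabets, where polynomial-time learnability has remained open. We prove that the problem is NP-hard with three symbols and fan-in two. We also prove that it is tractable over every fixed alphabet if the learner may apply functions to the wires. More generally, we classify every finite set of allowed interventions by one linear-algebraic criterion. If the criterion fails, learning is NP-hard even for layered circuits. If it holds, transitively reduced circuits, which include layered ones, are learnable in polynomial time. For interventions given by a permutation group, the classification covers circuits of every topology: unless NP = RP, learning is tractable exactly when the group is transitive on unordered pairs of symbols.

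## 1 Introduction

Many systems are easier to manipulate than to observe. In a gene regulatory network, one may suppress or over-express many genes and measure only a phenotype. Angluin, Aspnes, Chen and Wu [1] modeled such experiments by *value injection queries*. The learner sets some wires of an unknown circuit to chosen values and sees only the output. It must find a circuit that predicts the outcome of every such experiment. They showed that deterministic circuits of constant fan-in and logarithmic depth are learnable in polynomial time. Deterministic transitively reduced circuits of constant fan-in are learnable at any depth, even over large alphabets [2].

Angluin, Aspnes, Chen, Eisenstat and Reyzin [3] extended the model to random gates, that is, to causal Bayesian networks with one observed variable. They obtained a polynomial-time algorithm for *Boolean* circuits of constant fan-in and logarithmic depth. Its analysis uses *test paths*: a wrong gate that affects some experiment also affects an experiment in which only one path is left free. They showed that this principle fails with three or more symbols. They therefore introduced *function injection queries*, which apply a chosen function to the value on a wire, and proved a test path lemma for these. To our knowledge, polynomial-time learnability beyond the Boolean alphabet has been open since then for both kinds of query. Other work on learning from interventions uses exact output probabilities [4] or observes internal variables [5, 6].

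A small example shows what a third symbol changes. A wire $t$ encodes a secret bit. If the bit is 0, then $t$ is uniform on $\{0,1\}$, and otherwise $t=2$. Each of two children copies $t$ when $t\in\{0,1\}$ and tosses its own fair coin when $t=2$. Either child alone is a fair coin, but the two can disagree only if the secret is 1. Setting $t$ to a value erases the secret, so a learner must bring *both* children to the output. If the learner could instead replace the symbol 2 on $t$ by 1, either child would be informative.

The difficulty of learning thus depends on the available interventions, and we determine this dependence. Section 2 fixes the model. Section 3 states the criterion, which we call *transparency*, and shows that its failure makes learning NP-hard. Section 4 gives the algorithm. Its main ingredient is a test path inequality that loses a power of the signal, with an exponent that does not deteriorate with depth. Section 5 derives the answers for value injection, function injection and permutation groups. All proofs are in Appendix A.

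## 2 Preliminaries

Let $\Sigma=\{0,\dots,s-1\}$ with $s\ge2$. Distributions and functions on $\Sigma$ are vectors in $\mathbb R^\Sigma$, and $\delta_a$ is the point mass at $a$. We write $\|\cdot\|$ for the $\ell_1$ norm, $d_{TV}$ for total variation distance, and $\operatorname{osc}f=\max f-\min f$. Differences of distributions lie in
$$V=\Big\{v\in\mathbb R^\Sigma:\sum_a v(a)=0\Big\}.$$

A *circuit* $C$ is a directed acyclic graph on $n$ *wires*, with a designated sink $Y$ called the output. Each wire $w$ has a *gate*, which gives a distribution $g_w(\cdot\mid x)$ on $\Sigma$ for each assignment $x$ to its parents. The *fan-in* is the largest number of parents. The *depth* is the largest number of edges on a directed path.

A circuit is *transitively reduced* if no edge $w\to u$ is accompanied by a longer directed path from $w$ to $u$. It is *layered* if its wires can be placed in layers so that every edge leads to the next layer. Layered circuits are transitively reduced.

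A *channel* is a column-stochastic matrix on $\Sigma$. It maps $V$ into $V$ and does not increase $\|\cdot\|$. We identify a function $\Sigma\to\Sigma$ with its deterministic channel. An *intervention set* $\mathcal T$ is a finite set of channels with rational entries that contains the identity and the $s$ constant functions. Value injection uses only the identity and the constants. Function injection uses all functions.

An *experiment* $e$ assigns a channel $e_w\in\mathcal T$ to each wire. In topological order, each gate draws a symbol, and the wire takes the result of passing that symbol through $e_w$. We denote the law of $Y$ by $C(e)$. A *query* returns one independent sample from $C(e)$.

We say that $e$ *fixes* $w$ if $e_w$ is a constant function, and write $e[w\mapsto\sigma]$ for $e$ with $w$ fixed to $\sigma$. For an output symbol $y$, the *response* to $w$ is
$$F^y_{e,w}(\sigma)=C(e[w\mapsto\sigma])(y).$$
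It does not depend on $e_w$. If $e$ fixes the parents of $w$ to $x$, then
$$C(e)(y)=\langle F^y_{e,w},\,e_w\,g_w(\cdot\mid x)\rangle. \tag{1}$$

Throughout, $s$, $\mathcal T$ and the fan-in bound $k\ge2$ are constants.

## 3 Learnability

Different circuits may agree in all experiments. Following [3], we therefore ask only that the behavior be recovered.

**Definition 3.1 (Learning).** A learner is given the set of wires, the output $Y$, a depth bound $D$, an accuracy $\varepsilon\in(0,1)$, and query access to $C$. The edges and gates are unknown. With probability at least $2/3$, it must return a hypothesis $H$ such that $d_{TV}(C(e),H(e))\le\varepsilon$ for every experiment $e$.

Our algorithm returns a circuit of fan-in at most $k$. Our lower bounds hold for any representation of $H$.

### 3.1 Learnability with General Intervention Sets

For $v\in V$, let $\mathcal Tv=\operatorname{span}\{Av:A\in\mathcal T\}$. This space describes what the learner can make of a difference $v$ between two distributions on a wire. A subspace is *graphic* if it is spanned by a set, possibly empty, of vectors of the form $\delta_a-\delta_b$.

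**Definition 3.2 (Transparency).** An intervention set $\mathcal T$ is *transparent* if $\mathcal Tv$ is graphic for every $v\in V$. It is *revealing* if $\mathcal Tv=V$ for every nonzero $v\in V$.

Revealing sets are transparent. In operator theory, their spans are called transitive spaces on $V$ [14]. Both properties are first-order statements over the reals, so both are decidable.

**Theorem 3.3 (Dichotomy).** *Let $\mathcal T$ be any intervention set.*

1. *If $\mathcal T$ is transparent, transitively reduced circuits of fan-in $k$ are learnable in time $\operatorname{poly}(n,2^D,1/\varepsilon)$. If $\mathcal T$ is revealing, this holds for all circuits of fan-in $k$.*
2. *If $\mathcal T$ is not transparent, layered circuits of fan-in 2 and depth at most $\log_2n$ are not learnable in time $\operatorname{poly}(n)$ at accuracy $1/3$, unless $\mathrm{NP}=\mathrm{RP}$.*

For $s=2$, every intervention set is revealing, and part 1 recovers the theorem of [3]. For part 2, we first show that every failure of transparency yields a way of sharing a bit, as in the introduction. Products of functions are pointwise.

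**Lemma 3.4.** *If $\mathcal T$ is not transparent, there are distributions $\mu_0,\mu_1$ and functions $f_1,f_2:\Sigma\to[0,1]$, all with algebraic entries, and a channel $A_*\in\mathcal T$, such that*
$$\langle f_c,A\mu_0\rangle=\langle f_c,A\mu_1\rangle\quad\text{for all }A\in\mathcal T,\ c\in\{1,2\}, \tag{2}$$
$$\langle f_1f_2,A_*\mu_0\rangle\ne\langle f_1f_2,A_*\mu_1\rangle. \tag{3}$$

The reduction uses connections that are switched off when a clause is false. Such switches are placed in series in the hardness proofs for context-specific independence in [7, 8]. A series arrangement has linear depth, so we place the switches in parallel and send one share of a secret through each. The sharing is recursive, as in [9], and errors are controlled by repetition, as in [10]. Equation (2) protects the shares against interventions on the sharing circuit itself.

**Proposition 3.5.** *Suppose $\mathcal T$ is not transparent. From a 3-CNF formula $\Phi$ with $M$ clauses, one can construct in polynomial time two layered circuits $C_0,C_1$ of fan-in 2 and depth $O(\log M)$. They have the same wires, including a parentless wire with constant gate 0 for each variable of $\Phi$, and satisfy the following.*

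1. *If $\Phi$ is satisfiable, then $d_{TV}(C_0(e_*),C_1(e_*))\ge3/4$ for some experiment $e_*$.*
2. *In every experiment, conditional on any values of the variable wires that falsify $\Phi$, the two output laws are equal.*

Here the symbol 1 is read as true and all other symbols as false. The construction also locates the depth at which learning becomes intractable. We use the randomized exponential time hypothesis (ETH) in its sparsified form [12]: no randomized algorithm decides 3-SAT with $M$ clauses in time $2^{o(M)}$.

**Theorem 3.6.** *For every $\mathcal T$, circuits of fan-in $k$ and depth at most $\log_k\log_2n$ are learnable in time $\operatorname{poly}(n,1/\varepsilon)$. If $\mathcal T$ is not transparent, there is a constant $c$ such that, under randomized ETH, layered circuits of fan-in 2 and depth at most $c\log\log n$ are not learnable in polynomial time.*

## 4 Leveraging Transparency for Polynomial-Time Learning

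The algorithm relies on experiments that leave few wires unfixed. A *$w$-refinement* of $e$ is an experiment that agrees with $e$ on every wire other than $w$ that $e$ fixes. It is *$m$-sparse* if at most $m$ wires other than $w$ are unfixed.

**Definition 4.1 (Locality).** Let $\kappa\ge1$ and let $1/\theta$ be a positive integer. A circuit is *$(m,\kappa,\theta)$-local* if, for all $w,e,y$, all $B\in\mathcal T$ and all $v\in V$ with $\|v\|\le2$,
$$|\langle F^y_{e,w},Bv\rangle|\le\kappa\,\max_{p,A}|\langle F^y_{p,w},Av\rangle|^\theta .$$
The maximum is over $m$-sparse $w$-refinements $p$ of $e$ and channels $A\in\mathcal T$.

Algorithm 1 follows the Circuit Builder approach of [1, 3]. It tests candidate gates against Equation (1) and assembles the survivors.

> **Algorithm 1: Learning an $(m,\kappa,\theta)$-local circuit**
>
> 1. Set $\ell=(k+1)(m+1)+1$ and $\alpha=\frac14\big(\varepsilon/(sn\kappa)\big)^{1/\theta}$.
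> 2. Draw a list of $\lceil|\mathcal T|^\ell(n\ln(|\mathcal T|+1)+2)\rceil$ independent, uniformly random experiments.
> 3. For each wire $w$, each set $P$ of at most $k$ wires other than $w$ and $Y$, and each $x\in\Sigma^P$:
>    - Form a set of tests by fixing $P$ to $x$ in each listed experiment.
>    - For each test $p$ and each $y$, estimate $C(p)(y)$ and the entries of $F^y_{p,w}$ to within $\alpha$.
>    - By linear programming, seek a distribution $q_{w,P,x}$ with $|\widehat C(p)(y)-\langle\widehat F^y_{p,w},p_wq_{w,P,x}\rangle|\le2\alpha$ for all these $p,y$.
> 4. Accept $(w,P)$ if a solution exists for every $x\in\Sigma^P$.
> 5. Starting from the empty circuit, repeatedly add a new wire $w$ for which some accepted $P$ consists of wires already added. Give it parents $P$ and gate $x\mapsto q_{w,P,x}$. Return the result.

**Proposition 4.2.** *Algorithm 1 learns every $(m,\kappa,\theta)$-local circuit of fan-in $k$ in time $\operatorname{poly}\big(n,2^m,(n\kappa/\varepsilon)^{1/\theta}\big)$.*

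It remains to prove locality. The test path lemmas of [3] are linear bounds, corresponding to $\theta=1$. Transparency does not imply a linear bound.

For instance, let $s=3$ and add to value injection the function $J(\sigma)=\max(\sigma-1,0)$. This set is transparent (Corollary 5.3). Take $v=\delta_1-\delta_0+\eta(\delta_2-\delta_1)$ and $f=(1-\eta,1,0)$ for a small $\eta>0$. Then
$$\langle f,v\rangle=0,\qquad\langle f,Jv\rangle=\eta^2,\qquad\langle f^2,v\rangle=\eta-\eta^2 .$$
Suppose two children of a wire each output 1 with probability $f$, and $Y$ is their conjunction. The two paths together carry a signal of order $\eta$, while either alone carries at most $\eta^2$.

Losing a power at every level would require time doubly exponential in $D$. We avoid this by tracking the norm of the signal as well as its effect. The next lemma has the same exponent in its hypothesis and its conclusion, so it can be iterated. Let $\mathcal B=\operatorname{conv}(\mathcal T\cup-\mathcal T)$. Write $h\preceq f$ if $|h(a)-h(b)|\le|f(a)-f(b)|$ for all $a,b$.

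**Lemma 4.3.** *Let $\mathcal T$ be transparent. There are constants $K_0\ge1$ and $\theta\in(0,1)$, with $1/\theta$ an integer, such that the following holds. If $v\in V$, $S\ge0$ and $f\in\mathbb R^\Sigma$ satisfy*
$$|\langle f,Av\rangle|\le\|Av\|^{1-\theta}S^\theta\quad\text{for all }A\in\mathcal B, \tag{4}$$
*then $|\langle h,Bv\rangle|\le K_0\|v\|^{1-\theta}S^\theta$ for all $h\preceq f$ and $B\in\mathcal T$.*

**Proposition 4.4 (Test paths).** *Let $C$ have fan-in at most $k$ and depth at most $D$. Suppose that $\mathcal T$ is revealing, or that $\mathcal T$ is transparent and $C$ is transitively reduced. Then $C$ is $(D,\,4(Kk)^D,\,\theta)$-local, where $K$ and $\theta$ depend only on $\mathcal T$. In the revealing case, $\theta=1$.*

## 5 Applications

In this section we assume $\mathrm{NP}\ne\mathrm{RP}$. Learning is *tractable* if it takes time $\operatorname{poly}(n,1/\varepsilon)$ for constant fan-in and depth $O(\log n)$. The topology is unrestricted unless stated otherwise.

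### 5.1 Value and Function Injection

**Corollary 5.1.** *Learning by value injection is tractable if and only if $s=2$. Learning by function injection is tractable for every fixed $s$.*

For $s\ge3$, the hard circuits need only deterministic rules and fair coins. Thus the failure of test paths found in [3] reflects an obstacle to every efficient algorithm.

### 5.2 Other Intervention Sets

**Corollary 5.2.** *Let $\mathcal T$ consist of the constant functions and a permutation group $\Gamma$ on $\Sigma$. Learning is tractable if and only if $\Gamma$ is transitive on the two-element subsets of $\Sigma$.*

For example, allowing additive shifts modulo $s$ makes learning tractable for $s=3$, but for no $s\ge4$. The criterion also determines how many interventions are needed.

**Corollary 5.3.** *The least number of channels that must be added to value injection to make transitively reduced circuits tractable is $s-2$. The functions $\sigma\mapsto\max(\sigma-j,0)$ for $1\le j\le s-2$ suffice.*

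## 6 Conclusion

We settled the polynomial-time learnability of shallow probabilistic circuits under value injection and function injection, over every fixed alphabet. Both answers belong to a classification of all intervention sets. Either a wire can share a bit between two children in a way that no allowed intervention exposes, and learning is NP-hard, or transitively reduced circuits can be learned through test paths. One case of this wider classification remains open: circuits that are not transitively reduced, under intervention sets that are transparent but not revealing. It does not arise for value injection, function injection or permutation groups.

## A Technical Proofs

### Proof of Lemma 3.4

Choose $v$ such that $\mathcal Tv$ is not graphic. Its orthogonal complement $\mathcal K\subseteq\mathbb R^\Sigma$ contains the constant vectors.

Suppose $\mathcal K$ were closed under products. Write $a\sim b$ if $f(a)=f(b)$ for all $f\in\mathcal K$. For each $b\not\sim a$, some member of $\mathcal K$ equals 1 at $a$ and 0 at $b$. The product of these functions is the indicator of the class of $a$. Hence $\mathcal K$ consists of all functions that are constant on classes, and $\mathcal Tv=\operatorname{span}\{\delta_a-\delta_b:a\sim b\}$. This is a contradiction.

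So there are $f_1,f_2\in\mathcal K$ and $A_*\in\mathcal T$ with $\langle f_1f_2,A_*v\rangle\ne0$. Invertible affine rescalings of $f_1$ and $f_2$ preserve these properties, so we may take their values in $[0,1]$. Let $\mu_0$ be uniform, and let $\mu_1=\mu_0+\eta v$ for a small $\eta>0$. Then (2) and (3) hold.

The requirements form a finite system of polynomial equations and inequalities with rational coefficients. By the Tarski–Seidenberg principle [11], a real solution implies a real algebraic one. ∎

### Proof of Proposition 3.5

Repeat clauses so that $M$ is a power of two. With the objects of Lemma 3.4, put
$$\pi_\beta=\langle f_1f_2,A_*\mu_\beta\rangle,\qquad\Delta=|\pi_1-\pi_0|,\qquad\zeta=\Delta/8 .$$
Fix a constant $r$ with $\exp(-r\Delta^2/8)\le\zeta$.

**Construction.** For a block $I$ of clauses we define a *link*. This is a subcircuit that reads one external input wire and the variable wires. Only its *exit* wire is read from outside. The input is read as a bit $\beta$, which is 1 exactly when the input symbol is 1.

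If $I$ is a single clause, three wires compute the conjunction of $\beta$ with each of its literals. The exit is their disjunction, computed in two further layers.

Otherwise, split $I$ into halves $I_1,I_2$. For each $i=1,\dots,r$, create:

- a wire $t_i$, whose gate draws from $\mu_\beta$;
- for $c=1,2$, a wire $u_{i,c}$, whose gate draws 1 with probability $f_c(t_i)$ and 0 otherwise;
- for $c=1,2$, a fresh link for $I_c$, with input $u_{i,c}$ and exit $o_{i,c}$.

A decoder then computes the fraction of indices $i$ with $o_{i,1}=o_{i,2}=1$. Its output, which is the exit, is the bit $\beta'$ for which $\pi_{\beta'}$ is closest to this fraction. The decoder is a fixed function of $2r$ bits, so it has a layered circuit of fan-in 2 and constant size.

The circuit $C_\beta$ consists of the variable wires, a parentless wire whose gate outputs $\beta$, and a link for all $M$ clauses with that wire as input. The exit is $Y$.

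The size is $O((2r)^{\log_2M})$ and the depth is $O(\log M)$. The inputs of all single-clause links lie in one layer. We place the variable wires in that layer, which makes the circuit layered.

**Part 1.** Let $e_*$ fix the variable wires to a satisfying assignment, apply $A_*$ to every wire $t_i$, and apply the identity elsewhere. We claim that every link reproduces either input bit with error probability at most $\zeta$.

A single-clause link makes no error. In a larger link with input $\beta$, the $r$ events $\{o_{i,1}=o_{i,2}=1\}$ are independent. By induction, each has probability within $2\zeta=\Delta/4$ of $\pi_\beta$. The decoder errs only if their frequency deviates from its mean by at least $\Delta/4$ in the direction of $\pi_{1-\beta}$. By Hoeffding's inequality, this has probability at most $\exp(-r\Delta^2/8)\le\zeta$.

The distance between the two output laws is therefore at least $1-2\zeta\ge3/4$.

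**Part 2.** Take any experiment $e$ and condition on the values $z$ of the variable wires. These wires are parentless, so conditioning is the same as fixing them. We claim that if $z$ falsifies a clause of $I$, then the exit law of every link for $I$ is the same for all inputs.

For a single clause, the three conjunction gates draw 0 regardless of the input, and no other gate in the link reads the input.

For a larger block, assume by symmetry that the falsified clause is in $I_1$. By induction, the law of $o_{i,1}$ given $u_{i,1}$ does not depend on $u_{i,1}$. That link uses its own randomness. Hence, given $\beta$, the wire $o_{i,1}$ is independent of $o_{i,2}$, and its law does not depend on $\beta$.

The gate of $u_{i,2}$ draws 1 with probability $\langle f_2,e_{t_i}\mu_\beta\rangle$, which does not depend on $\beta$ by (2). The wire $o_{i,2}$ is a randomized function of this draw, so its law does not depend on $\beta$ either.

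Given $\beta$, the $r$ pairs $(o_{i,1},o_{i,2})$ are independent. Their joint law therefore does not depend on $\beta$. The decoder reads only these pairs, whatever channels are applied inside it. This proves the claim, and the outermost link gives part 2. ∎

### Proof of Proposition 4.2

There are at most $(|\mathcal T|+1)^n$ partial assignments of channels to wires. A random experiment extends a given assignment on at most $\ell$ wires with probability at least $|\mathcal T|^{-\ell}$. So, except with probability at most $\exp(-2)<1/6$, each such assignment is extended by some listed experiment.

By Hoeffding's inequality, all estimates are accurate with probability at least $5/6$, using $O(\alpha^{-2})$ queries per estimate times the logarithm of the number of estimates. This gives the stated running time. Assume that both events hold.

**The algorithm returns a circuit.** By (1), the true gate of $w$ solves the linear programs for its true parent set. In step 5, the first wire not yet added, in a topological order of $C$, is therefore always eligible.

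**Every accepted gate is accurate.** Let $q=q_{w,P,x}$, and let $e$ be any experiment that fixes $P$ to $x$. We claim that, for all $y$,
$$|C(e)(y)-\langle F^y_{e,w},e_wq\rangle|\le\varepsilon/(sn). \tag{5}$$

The wires other than $w$ and its descendants form a set closed under taking parents. Conditioning on their values expresses $C(e)$ and $F^y_{e,w}$ as mixtures with the same weights. Every component of positive weight still fixes $P$ to $x$. We may therefore assume that $e$ fixes the true parents of $w$. Let $g$ be the true distribution of the gate at those values, and put $v=g-q$.

Take an $m$-sparse $w$-refinement $p$ of $e$ and a channel $A\in\mathcal T$, and set $p_w=A$. Let $Z$ consist of $w$, the other unfixed wires of $p$, the parents of all these wires, and $Y$. Then $|Z|\le\ell$, so a listed experiment agrees with $p$ on $Z$. Since $p$ fixes $P$ to $x$, the corresponding test also agrees with $p$ on $Z$.

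Each wire of $Z$ is fixed or has all its parents in $Z$. This test therefore has the same output law and the same response to $w$ as $p$. By (1) and the constraint in step 3,
$$|\langle F^y_{p,w},Av\rangle|=|C(p)(y)-\langle F^y_{p,w},Aq\rangle|\le4\alpha .$$
The left side of (5) equals $|\langle F^y_{e,w},e_wv\rangle|$. By locality, it is at most $\kappa(4\alpha)^\theta=\varepsilon/(sn)$.

**The hypothesis is accurate.** We show by induction on $j$ that $d_{TV}(C(e),H(e))\le j\varepsilon/n$ whenever $e$ has $j$ unfixed wires. For $j=0$, the output is fixed and the laws agree.

Otherwise, let $w$ be the first unfixed wire in a topological order of $H$. Its parents in $H$ are fixed. Let $q$ be the distribution of its gate in $H$ at those values. By (1) applied to $H$,
$$H(e)=\sum_\tau(e_wq)(\tau)\,H(e[w\mapsto\tau]).$$
By (5), $C(e)$ is within $\varepsilon/n$ of the same mixture of the laws $C(e[w\mapsto\tau])$. The induction hypothesis applies to each $e[w\mapsto\tau]$ and completes the proof. ∎

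### Proof of Lemma 4.3

The case $v=0$ is trivial, and the case $S=0$ follows by letting $S\downarrow0$. Dividing $v$ by $\|v\|$, and $f,h$ by $(S/\|v\|)^\theta$, we may assume $\|v\|=S=1$. Define the seminorm
$$N_v(f)=\max_{A\in\mathcal T}|\langle f,Av\rangle|=\max_{A\in\mathcal B}\langle f,Av\rangle .$$
It vanishes on constants and satisfies $N_v(f)\le\operatorname{osc}f$. We must bound $N_v(h)$ by a constant.

**Step 1: a gap in the values of a function.** We use the Łojasiewicz inequality [11, Corollary 2.6.7]. It states that if $\phi,\psi$ are continuous semialgebraic functions on a compact semialgebraic set and $\phi^{-1}(0)\subseteq\psi^{-1}(0)$, then $|\psi|^d\le\Lambda|\phi|$ for some positive integer $d$ and constant $\Lambda$.

For a nonempty proper subset $U\subset\Sigma$, consider the compact set of pairs $(v,g)$ with
$$v\in V,\quad\|v\|=1,\quad g\in[-1,2]^\Sigma,\quad\min_Ug-\max_{\Sigma\setminus U}g\ge\frac1{2s}.$$
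Suppose $N_v(g)=0$. By transparency, $\mathcal Tv$ is spanned by differences $\delta_a-\delta_b$, and $g(a)=g(b)$ for each of them. No such pair is separated by $U$, so $N_v(\mathbf 1_U)=0$.

There are finitely many sets $U$, and $N_v(\mathbf 1_U)\le1$. Hence there are $d\ge2$ and $\Lambda$, depending only on $\mathcal T$, such that on all these compact sets
$$N_v(\mathbf 1_U)^d\le\Lambda N_v(g). \tag{6}$$
Set $\theta=d^{-(s-1)}$ and $\rho_j=d^{j-1}-1$ for $1\le j\le s$.

**Step 2: a decomposition at every scale.** Call $f$ *$(\rho,L)$-hidden* if for every $\lambda\ge1$ there is $\xi\in\mathbb R^\Sigma$ with
$$\|\xi\|_\infty\le\lambda,\qquad N_v(f-\xi)\le L\lambda^{-\rho}.$$
This is the usual decomposition from real interpolation. Since $\rho_s\theta=1-\theta$, every $x\ge0$ satisfies
$$x^{1-\theta}=(\lambda x)^{1-\theta}(\lambda^{-\rho_s})^\theta\le\lambda x+\lambda^{-\rho_s}.$$
The minimax theorem and (4) now give
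$$\min_{\|\xi\|_\infty\le\lambda}N_v(f-\xi)=\max_{A\in\mathcal B}\big(\langle f,Av\rangle-\lambda\|Av\|\big)\le\lambda^{-\rho_s}.$$
So $f$ is $(\rho_s,1)$-hidden.

**Step 3: closing gaps.** We prove the following by induction on $j$. For each $L$ there is a constant $c_j(L)$, independent of $v$, such that if $f$ takes at most $j$ values and is $(\rho_j,L)$-hidden, then $N_v(h)\le c_j(L)$ for all $h\preceq f$.

For $j=1$, the function $h$ is constant. Let $j\ge2$. Shift $f$ so that $\min f=0$, and put $R=\max f$. If $R\le4s$, then $N_v(h)\le4s$. Assume $R>4s$.

Let $\gamma\ge R/s$ be the largest gap between consecutive values of $f$, and let $U$ be the set of symbols above this gap. Take the vector $\xi$ for $\lambda=R/(4s)$. Then $g=(f-\xi)/R$ satisfies the conditions of Step 1, and
$$N_v(g)\le L(4s)^{\rho_j}R^{-\rho_j-1}.$$
Since $(\rho_j+1)/d=\rho_{j-1}+1$, inequality (6) yields
$$R\,N_v(\mathbf 1_U)\le L_1R^{-\rho_{j-1}},\qquad\text{where }L_1=\big(\Lambda L(4s)^{\rho_j}\big)^{1/d}. \tag{7}$$

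The function $f'=f-\gamma\mathbf 1_U$ takes at most $j-1$ values, all in $[0,R]$. We check that it is $(\rho_{j-1},L+L_1)$-hidden. For $\lambda>R$, take $\xi=f'$. For $1\le\lambda\le R$, take the same $\xi$ as for $f$ at scale $\lambda$. By (7),
$$N_v(f'-\xi)\le L\lambda^{-\rho_j}+L_1R^{-\rho_{j-1}}\le(L+L_1)\lambda^{-\rho_{j-1}}.$$

Choose $a\in U$ and $b\notin U$ with $f(a)-f(b)=\gamma$, and put $h'=h-(h(a)-h(b))\mathbf 1_U$. Then $h'\preceq f'$. Indeed, differences within either side of $U$ are unchanged, and for $\sigma\in U$ and $\tau\notin U$,
$$|h'(\sigma)-h'(\tau)|\le\big(f(\sigma)-f(a)\big)+\big(f(b)-f(\tau)\big)=f'(\sigma)-f'(\tau).$$
By induction and (7),
$$N_v(h)\le N_v(h')+R\,N_v(\mathbf 1_U)\le c_{j-1}(L+L_1)+L_1 .$$
This completes the induction. Take $K_0=\max\{1,c_s(1)\}$. ∎

### Proof of Proposition 4.4

Fix $y$ and omit it from the notation. Call a $w$-refinement a *$w$-path refinement* if its unfixed wires other than $w$ all lie on one directed path starting at $w$. Such a refinement is $D$-sparse. Let
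$$S_{e,w}(v)=\max\{|\langle F_{p,w},Av\rangle|:\ p\text{ a }w\text{-path refinement of }e,\ A\in\mathcal T\}.$$
In the revealing case let $\theta=1$. Otherwise take $\theta$ from Lemma 4.3.

For a constant $K\ge1$ chosen below, put $\kappa_Y=1$. For $w\ne Y$, put $\kappa_w=K\bar\kappa_w$, where $\bar\kappa_w$ is the sum of $\kappa_u$ over the children $u$ of $w$. At most $k^j$ paths of length $j$ end at $Y$, so
$$\kappa_w\le\sum_{j=0}^D(Kk)^j\le2(Kk)^D.$$
It therefore suffices to prove, for all $e$, $B\in\mathcal T$ and $v\in V$, that
$$|\langle F_{e,w},Bv\rangle|\le\kappa_w\|v\|^{1-\theta}S_{e,w}(v)^\theta. \tag{8}$$

We use reverse induction along a topological order that ends at $Y$. For $w=Y$, every response is the indicator of $y$, so the left side is at most both $\|v\|$ and $S_{e,w}(v)$. If $w$ has no path to $Y$, the left side is zero. Consider any other $w$, and write $F=F_{e,w}$.

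**Passing to one child.** Fix symbols $a<b$. Start with $w$ fixed to $b$. Change the value that its children read from $b$ to $a$, one child at a time, in topological order.

At the step for child $u$, condition on the values $z$ of all wires before $u$ other than $w$. Their law is the same before and after this step, and all later children still read $b$. Let $e'$ be $e$ with these wires fixed to $z$ and $w$ fixed to $b$. Let $G$ be the channel from the value of $w$ to the draw of the gate of $u$, with the other parents of $u$ set by $z$. The conditional change in the probability of output $y$ is
$$\langle F_{e',u},\,e_uG(\delta_a-\delta_b)\rangle .$$
It is zero if $e$ fixes $u$ or if $\kappa_u=0$.

The expected changes sum to $F(a)-F(b)$. So if $F(a)\ne F(b)$, there are an unfixed child $u$ with $\kappa_u>0$ and an assignment $z$ of positive probability such that
$$|F(a)-F(b)|\le\bar\kappa_w|f_{ab}(a)-f_{ab}(b)|,\qquad\text{where }f_{ab}=\kappa_u^{-1}(e_uG)^{\top}F_{e',u}. \tag{9}$$
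If $F(a)=F(b)$, set $f_{ab}=0$, which trivially satisfies the bounds below.

For a $u$-path refinement $p$ of $e'$ and a channel $B'\in\mathcal T$, let $p'$ denote $p$ with $B'$ placed on $u$. Since $e$ does not fix $u$, and $z$ agrees with the values that $e$ fixes, $p'$ is a $w$-path refinement of $e$.

**Transparent $\mathcal T$ and transitively reduced $C$.** The unfixed wires of $p$ other than $u$ are proper descendants of $u$, so none is a child of $w$. Hence
$$F_{p',w}=(B'G)^\top F_{p,u}.$$
For $A\in\mathcal B$, this gives $S_{e',u}(GAv)\le S_{e,w}(v)$. Apply (8) at $u$ to the vector $GAv$, and use $\|GAv\|\le\|Av\|$. We obtain
$$|\langle f_{ab},Av\rangle|\le\|Av\|^{1-\theta}S_{e,w}(v)^\theta .$$
Thus every $f_{ab}$ satisfies (4) with $S=S_{e,w}(v)$.

Let $\nu=\binom s2$ and $f=\sum_{a<b}c_{ab}f_{ab}$, with independent coefficients uniform on $[-1/\nu,1/\nu]$. Then $f$ also satisfies (4). Given the other coefficients, the event
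$$|f(a)-f(b)|<|f_{ab}(a)-f_{ab}(b)|/(2\nu^2)$$
confines $c_{ab}$ to an interval of length at most $1/\nu^2$. Its probability is at most $1/(2\nu)$, so some choice of coefficients avoids all $\nu$ such events.

For this choice, (9) gives $F/(2\nu^2\bar\kappa_w)\preceq f$. Lemma 4.3 proves (8) with $K=2\nu^2K_0$.

**Revealing $\mathcal T$ and arbitrary $C$.** This case adapts the test path argument of [3]. A nonconstant $f$ is not orthogonal to $\mathcal Tv=V$ when $v\ne0$. By compactness and homogeneity, there is $c\in(0,1]$ such that
$$\max_{A\in\mathcal T}|\langle f,Av\rangle|\ge c\,\|v\|\operatorname{osc}f\qquad\text{for all }f\in\mathbb R^\Sigma,\ v\in V.$$
Let $R$ be the largest value of $\operatorname{osc}F_{p,w}$ over $w$-path refinements $p$ of $e$. Then $S_{e,w}(v)\ge cR\|v\|$.

By (8) at $u$, there are a $u$-path refinement $p$ of $e'$ and $B'\in\mathcal T$ with
$$|f_{ab}(a)-f_{ab}(b)|\le|\langle F_{p,u},B'G(\delta_a-\delta_b)\rangle| .$$
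Put $\Psi(\sigma,\tau)=C(p[w\mapsto\sigma][u\mapsto\tau])(y)$, so that $F_{p,u}=\Psi(b,\cdot)$. The inner product on the right equals
$$F_{p',w}(a)-F_{p',w}(b)+\sum_\tau(B'G\delta_a)(\tau)\big(\Psi(b,\tau)-\Psi(a,\tau)\big).$$
Both $p'$ and every $p[u\mapsto\tau]$ are $w$-path refinements of $e$. The expression therefore has absolute value at most $2R$.

By (9), $\operatorname{osc}F\le2\bar\kappa_wR$. Hence
$$|\langle F,Bv\rangle|\le\|v\|\operatorname{osc}F\le(2/c)\,\bar\kappa_wS_{e,w}(v).$$
This proves (8) with $K=2/c$. ∎

### Proof of Theorem 3.3

Part 1 follows from Propositions 4.2 and 4.4.

For part 2, suppose a polynomial-time learner exists. Given $\Phi$, build $C_0,C_1$ as in Proposition 3.5. Add isolated wires until the depth is at most $\log_2n$. The size remains polynomial in $M$.

Run the learner on $C_0$, answering each query by simulating all wires. Accept if the variable wires satisfy $\Phi$ in some simulation. An unsatisfiable formula is never accepted.

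Suppose $\Phi$ is satisfiable. Couple this run with a run on $C_1$ that uses the same internal coins. While the histories agree, the two runs ask the same query, and we draw the same values for the variable wires. If these values falsify $\Phi$, Proposition 3.5 lets us give both runs the same answer. So the hypotheses are equal unless the run on $C_0$ accepts.

Both runs succeed with probability at least $1/3$. In that event the hypotheses differ, because no distribution is within $1/3$ of both $C_0(e_*)$ and $C_1(e_*)$. Thus we accept with probability at least $1/3$.

All probabilities in the simulation belong to a fixed finite set of algebraic numbers. Approximating them with polynomially many bits changes the acceptance probability by at most $1/12$ and causes no false acceptance. Hence 3-SAT is in RP. ∎

### Proof of Theorem 3.6

At most $2k^D$ wires have a path to $Y$. Fixing the other wires changes no response. Every circuit is therefore $(2k^D,1,1)$-local, and Proposition 4.2 gives polynomial time when $k^D\le\log_2n$.

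For the lower bound, use the preceding reduction, but pad to $n=2^{\lceil\sqrt M\rceil}$ wires, which is possible for large $M$. The depth is $O(\log M)=O(\log\log n)$. A polynomial-time learner would then decide satisfiability in randomized time $2^{O(\sqrt M)}$. ∎

### Proof of Corollary 5.1

Under value injection, $\mathcal Tv=\mathbb Rv$. For $s=2$, this equals $V$ whenever $v\ne0$. For $s\ge3$, the line through $\delta_0+\delta_1-2\delta_2$ is not graphic. In Lemma 3.4 one may then take $\mu_0=(\delta_0+\delta_1)/2$, $\mu_1=\delta_2$, $f_1=f_2=(0,1,\frac12,\dots,\frac12)$ and $A_*$ the identity. This choice uses only fair coins.

For function injection, let $v\ne0$ and choose $\sigma$ with $v(\sigma)\ne0$. The function that sends $\sigma$ to $a$ and every other symbol to $b$ maps $v$ to $v(\sigma)(\delta_a-\delta_b)$. Hence $\mathcal T$ is revealing. Theorem 3.3 gives both claims. ∎

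### Proof of Corollary 5.2

The space $\mathcal Tv$ is the $\Gamma$-invariant subspace generated by $v$. If $V$ is irreducible over $\mathbb R$, then $\mathcal T$ is revealing.

Otherwise, $V=V_1\oplus V_2$ with $V_1,V_2$ nonzero, invariant and orthogonal. Suppose $\mathcal T$ were transparent. Each $V_i$ would be a sum of graphic subspaces, and so would be spanned by the differences along a nonempty set of edges $E_i$ on $\Sigma$. By orthogonality, no edge of $E_1$ shares an endpoint with an edge of $E_2$. But $E_1\cup E_2$ spans $V$, so it forms a connected graph on $\Sigma$. This is a contradiction.

By Theorem 3.3, learning is tractable exactly when $V$ is irreducible. The remaining equivalence is classical (see [13]), and we recall its proof. The space $V$ is irreducible exactly when its invariant quadratic forms make up a one-dimensional space. Indeed, the eigenspaces of an invariant form are invariant, and projection onto a proper nonzero invariant subspace gives a second form.

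The map $Q\mapsto(Q(\delta_a-\delta_b))_{\{a,b\}}$ from quadratic forms on $V$ to functions on two-element subsets is equivariant. It is injective by polarization, and both spaces have dimension $\binom s2$. So the dimension of the invariant forms equals the number of orbits on two-element subsets. ∎

### Proof of Corollary 5.3

Choose $v\in V$ outside the finitely many proper graphic subspaces. If $\mathcal T$ is transparent, then $\mathcal Tv$ is graphic and contains $v$, so it has dimension $s-1$. Constant functions annihilate $v$. At least $s-2$ channels besides the identity and the constants are therefore needed.

Conversely, let $J(\sigma)=\max(\sigma-1,0)$, and add $J,\dots,J^{s-2}$. The vectors $b_i=\delta_i-\delta_{i-1}$, for $1\le i\le s-1$, form a basis of $V$, with $Jb_1=0$ and $Jb_i=b_{i-1}$ for $i\ge2$. If $j$ is the largest index at which $v$ has a nonzero coordinate, then $\mathcal Tv=\operatorname{span}\{b_1,\dots,b_j\}$. This space is graphic, so $\mathcal T$ is transparent. Theorem 3.3 completes the proof. ∎
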